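# A Short Proof of Slow Mixing of the Diaconis-Gangolli Chain on Cell-Bounded Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezáková, Bhatnagar and Randall proved that the Diaconis-Gangolli Markov chain can need exponential time to mix on contingency tables with cell bounds 0 and 1, even when it connects the state space. They gave one construction for regular instances and another for dense instances. We derive both theorems from a single, almost triangular matrix whose tables can be listed in one line. For every $n\ge 9$ we obtain a connected $n\times n$ instance with all marginals 1 and mixing time greater than $2^{n-5}$. We also obtain one with at least $n/4$ non-zero cell bounds in each row and column and mixing time greater than $2^{n/2-7}$. The proofs use no outside results.

## 1 Introduction

A *cell-bounded contingency table* is a non-negative integer matrix with prescribed row and column sums and a prescribed upper bound on each entry. Diaconis and Gangolli [4] proposed sampling contingency tables by a random walk that changes one $2\times2$ submatrix at a time. When all the sums are 1 and the bounds are 0 or 1, the tables are the perfect matchings of a bipartite graph, and the walk is a lazy version of the switch chain of Diaconis, Graham and Holmes [5].

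The chain is efficient when few cells are forbidden. If every bound is 1, it mixes rapidly for regular sums by a result of Kannan, Tetali and Vempala [9], and for all feasible sums by recent work of Fu, Qin and Wang [7]. For $n\times n$ instances with all sums 1, Kang and Legrand-Duchesne [8] prove rapid mixing whenever each row and column has more than $2n/3$ non-zero bounds.

In general the chain may fail to connect the state space, and Bezáková, Bhatnagar and Randall [1] showed that connectivity does not guarantee rapid mixing. They constructed connected instances with 0/1 bounds and exponential mixing time of two kinds: *regular* ones, with all sums 1 [1, Theorem 3], and *dense* ones, with at least $n/4$ non-zero bounds in each row and column [1, Theorem 2]. Each construction joins four gadgets in a ring and needs its own connectivity and counting arguments. The dense one also uses a connectivity theorem from [9]. The resulting lower bounds are $2^{n/4}$ and $2^{n/2}$ respectively, up to polynomial factors.

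The shortest earlier argument we know for the regular case is due to Matthews [11] and Blumberg [2], as presented by Dyer, Jerrum and Müller [6, Section 2.3]. It glues two triangular blocks together, so that the state space consists of two sets of $2^{(n-1)/2}$ tables with one table in common. That account takes connectivity from a lemma on chordal bipartite graphs and the count from a formula for the permanent of a chain graph. The example is not dense, since it has rows with only two non-zero bounds.

We prove both theorems of [1] using one triangular block. We list its tables explicitly, and read off the count, the connectivity and the bottleneck from the list. The two sides of the bottleneck share the block, which raises the regular bound to order $2^n$. They are kept apart for an elementary reason: tables on opposite sides differ in three rows, and a move changes only two. Adding blocks of ones then gives instances that are both regular and dense, for any fixed density below $1/2$.

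Several ingredients are borrowed. A triangular block with a bottleneck at a single table is the idea of Matthews and Blumberg. The three-row obstruction is the familiar disconnected $3\times3$ instance of [1,5]. Padding a matrix to make it dense is a standard device for the permanent, where density just below $1/2$ is a known hard case [3]. Our contribution is to combine these so that no separate connectivity or counting result is needed.

## 2 Preliminaries

An instance consists of row sums $r_i$ and column sums $c_j$, together called the *marginals*, and a matrix $B=(b_{i,j})$ of cell bounds. Its state space $\Omega$ is the set of integer matrices $T=(t_{i,j})$ with these marginals and $0\le t_{i,j}\le b_{i,j}$.

**The Diaconis-Gangolli (DG) chain.** A step from $T\in\Omega$ is as follows.

1. Stay at $T$ with probability $1/2$.
2. Otherwise pick rows $i<i'$, columns $j<j'$ and a sign $d\in\{1,-1\}$, all uniformly.
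3. Add $d$ to $t_{i,j}$ and $t_{i',j'}$, and subtract $d$ from $t_{i,j'}$ and $t_{i',j}$. Move to the result if it lies in $\Omega$, and stay at $T$ if it does not.

The transition matrix $P$ is symmetric, so the uniform distribution $\pi$ on $\Omega$ is stationary. The *mixing time* is
$$\tau(\varepsilon)=\max_{x\in\Omega}\ \min\{t\ge0 : d_{tv}(P^t(x,\cdot),\pi)\le\varepsilon\},$$
where $d_{tv}(\mu,\nu)=\max_{A\subseteq\Omega}|\mu(A)-\nu(A)|$. Throughout, $0<\varepsilon<1/2$. The numerical bounds in the abstract refer to $\varepsilon=1/4$.

The following bottleneck estimate is standard (compare [10, Chapter 7]). We include its proof.

**Lemma 1.** *Suppose that $\Omega$ is partitioned into non-empty sets $S,Z,S'$ with $|S|=|S'|=K|Z|$, and that no move leads from $S$ to $S'$. Then $\tau(\varepsilon)>(\frac12-\varepsilon)K$.*

*Proof.* Let $t=\lfloor(\frac12-\varepsilon)K\rfloor$, and start the chain uniformly in $S$. The columns of every power of $P$ sum to 1, so at any time each state has probability at most $1/|S|$. Hence the chain visits $Z$ within $t$ steps with probability at most $t|Z|/|S|\le\frac12-\varepsilon$. By averaging, the same is true for some fixed starting state $x\in S$. The chain can leave $S$ only by entering $Z$, so $P^s(x,S)\ge\frac12+\varepsilon$ for all $s\le t$. Since $\pi(S)<\frac12$, it follows that $\tau(\varepsilon)\ge t+1$. ∎

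## 3 Exponential Lower Bounds for the Diaconis-Gangolli Chain

All our instances have marginals 1 and bounds 0 or 1. We call a cell *allowed* if its bound is 1. A table is then a permutation $\sigma$ such that every cell $(i,\sigma(i))$ is allowed. A DG move exchanges the values of $\sigma$ in two rows, and every such exchange that results in a table is a move. We treat regular instances first, because the dense ones are built from them.

### 3.1 Regular Instances

**Theorem 1.** *For every $n\ge3$ there is an $n\times n$ instance such that*

- *(i) every cell bound is 0 or 1,*
- *(ii) the DG chain connects the state space,*
- *(iii) all marginals equal 1, and*
- *(iv) $\tau(\varepsilon)>(\frac12-\varepsilon)\,2^{n-3}$.*

*Proof.* Define the matrix of bounds $B_n$ as follows. In row 1, allow columns 1, 2 and 3. In each row $i\ge2$, allow column 1 and all columns $j\ge i$, with the single exception of the cell $(2,3)$. For example,
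$$
B_6=\begin{pmatrix}
1&1&1&0&0&0\\
1&1&0&1&1&1\\
1&0&1&1&1&1\\
1&0&0&1&1&1\\
1&0&0&0&1&1\\
1&0&0&0&0&1
\end{pmatrix}.
$$
With all marginals equal to 1, parts (i) and (iii) hold.

*Claim.* The tables are exactly the identity and the single cycles
$$(1,\ g,\ i_1,\dots,i_\ell),\qquad g\in\{2,3\},\quad \ell\ge0,\quad 4\le i_1<\dots<i_\ell\le n.$$

*Proof of the claim.* Every non-trivial cycle has a step $i\to j$ with $j<i$, and such a step is allowed only if $j=1$. So a table has at most one non-trivial cycle, and that cycle increases when read from 1. Row 1 forces its second entry to be 2 or 3, and it cannot contain both because $b_{2,3}=0$. Conversely, each listed permutation uses only allowed cells. This proves the claim.

For part (ii), suppose the cycle ends with $u\to v\to1$, where possibly $u=1$. Exchanging the values in rows $u$ and $v$ deletes $v$ from the cycle, and the result is again on the list. Repeating this leads from any table to the identity.

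For part (iv), let $Z$ consist of the identity, and let $S$ and $S'$ be the sets of tables with $g=2$ and $g=3$. Any subset of $\{4,\dots,n\}$ can follow $g$, so $|S|=|S'|=2^{n-3}$. A table in $S$ sends 1 to 2, moves 2 and fixes 3. A table in $S'$ sends 1 to 3, fixes 2 and moves 3. The two differ in three rows, so no move joins them. Lemma 1 applies with $K=2^{n-3}$. ∎

This proves Theorem 3 of [1], with $\tau(1/4)>2^{n-5}$.

### 3.2 Dense Instances

**Theorem 2.** *For all $m\ge1$ and $n\ge2m+3$ there is an $n\times n$ instance such that*

- *(i) every cell bound is 0 or 1, and all marginals equal 1,*
- *(ii) the DG chain connects the state space,*
- *(iii) each row and each column has at least $m$ non-zero cell bounds, and*
- *(iv) $\tau(\varepsilon)>(\frac12-\varepsilon)\,2^{n-2m-3}$.*

*Proof.* Take all marginals equal to 1, and take the bounds
$$
\begin{pmatrix}J&J&J\\0&B_{n-2m}&J\\0&0&J\end{pmatrix},
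$$
where each $J$ is a block of ones and the first and last diagonal blocks are $m\times m$. Parts (i) and (iii) hold by construction.

In any table, the first $m$ columns use up the first $m$ rows, and the last $m$ rows use up the last $m$ columns. So the tables are exactly the block-diagonal triples $(\alpha,\sigma,\beta)$, where $\alpha$ and $\beta$ are arbitrary permutations of $m$ elements and $\sigma$ is a table for $B_{n-2m}$. Exchanges within each block bring that block to the identity: for $\alpha$ and $\beta$ every exchange is available, and for $\sigma$ we use Theorem 1(ii). This gives part (ii).

For part (iv), classify the triples according to whether $\sigma$ lies in $S$, $Z$ or $S'$. All three sizes are multiplied by $(m!)^2$, and tables on opposite sides still differ in at least three rows. Lemma 1 applies with $K=2^{n-2m-3}$. ∎

For $n\ge9$, take $m=\lceil n/4\rceil$. Then $n-2m-3\ge(n-9)/2\ge0$, so $\tau(1/4)>2^{n/2-7}$. This proves Theorem 2 of [1]. More generally, for fixed $0<\delta<1/2$ and large $n$, the choice $m=\lceil\delta n\rceil$ gives density $\delta$ and $\tau(1/4)\ge 2^{(1-2\delta)n-O(1)}$.

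**Remark.** No table occupies a cell of the three off-diagonal blocks $J$. The density condition in [1] counts all non-zero bounds, so the proofs of both theorems are already complete. Such unused cells can nevertheless be avoided, at the cost of a smaller exponent.

To *clone* row $i$, replace it by $m+1$ copies and add $m$ new columns, allowed only in these copies. In any new table the new columns use $m$ of the copies, and the remaining copy plays the role of row $i$. So each old table has exactly $(m+1)!$ lifts, and these are connected by exchanges among the copies. Every old move lifts to a new move. A copy occupying a new column can exchange only with another copy, so every new move either preserves the underlying old table or performs an old move on it. Cloning therefore preserves connectivity and the hypotheses of Lemma 1, with the same $K$. Since the copies can be permuted freely, it also preserves the property that every allowed cell is occupied in some table. Columns are cloned in the same way.

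By the Claim, $B_{m+3}$ has this property. Clone its rows 1 and 2, which between them allow every column, and then clone column 1, which is allowed in every row. The result is a connected instance of order $n=4m+3$ with all marginals 1. Each row and column has at least $m+1>n/4$ allowed cells, every allowed cell is occupied in some table, and $\tau(\varepsilon)>(\frac12-\varepsilon)2^{(n-3)/4}$.
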